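# Rollout Sampling without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rollout methods learn a policy from a simulator and store it as a classifier. In continuous state spaces, guarantees that rest on smoothness alone are obtained by covering the states, at a cost exponential in the dimension $d$. This paper shows that the exponential cost can be avoided. We consider an unknown simulator that is Lipschitz, in the maximum norm, in the state and in its unobserved noise. No transition density, coverage condition or parametric model is assumed. Fix the discount factor, and suppose that the dynamics expand distances more slowly than rewards are discounted. For large $d$, an $\epsilon$-optimal policy can then be learned from $d^{O(\epsilon^{-1}\log(\epsilon^{-1}\log d))}$ simulator calls, and every algorithm needs $d^{\Omega(1/\epsilon)}$ calls. Corresponding bounds hold for every rate of expansion. The cost is again exponential in a power of $d$ if the noise may be discrete, or if the Euclidean norm replaces the maximum norm.

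## 1 Introduction

Classification-based reinforcement learning uses simulated trajectories, or rollouts, to compare actions, and records the outcome in a classifier [15]. The classifier can then act without further simulation. The approach is meant for state spaces too large to enumerate, so a basic question is how its sampling cost grows with their dimension.

Dimitrakakis and Lagoudakis [6] analysed this cost on $[0,1]^d$, for action values that are Hölder continuous in the maximum norm. They placed a grid on the state space and compared two ways of dividing rollouts among its points. Both bounds are exponential in $d$. They attributed this to the grid, and left the choice of a better policy representation open. The obstacle appears to be serious: if the initial state is uniform, then exponentially many small balls are needed to cover even half of the states that the policy will meet.

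We show that smoothness of the simulator suffices to remove the exponential. Suppose that the next state is $\Lambda$-Lipschitz in the current state and Lipschitz in the simulator's random numbers, and that rewards are Lipschitz. Let $N(d,\epsilon)$ be the minimax number of calls needed to learn a policy whose expected return is within $\epsilon$ of the optimum. For a fixed discount factor $\gamma$ with $\gamma\Lambda<1$, small $\epsilon$ and $d\ge\epsilon^{-3}$, we prove that

$$
c\,\frac{\log d}{\epsilon}\;\le\;\log N(d,\epsilon)\;\le\;C\,\frac{\log d}{\epsilon}\,\log\frac{\log d}{\epsilon}.
$$

Up to the last logarithm, the cost is therefore $d^{\Theta(1/\epsilon)}$, whereas a grid costs $(1/\epsilon)^{\Theta(d)}$. The upper bound uses only trajectories from the initial distribution. The lower bound allows adaptive queries at arbitrary states. Both concern simulator calls, and we make no claim about running time.

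Section 2 fixes notation and Section 3 reviews earlier work. Section 4 describes the algorithm. Section 5 contains the proofs and the full result, Theorem 5.1. Section 6 discusses what remains open.

## 2 Preliminaries

We consider a Markov decision process (MDP) with state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, mean reward $R$, discount factor $\gamma\in(0,1)$ and initial distribution $D$. Rewards lie in $[0,1]$, and $H=1/(1-\gamma)$. A policy is a measurable map $\pi:\mathcal S\to\mathcal A$. Its value functions are $V^\pi,Q^\pi$, and the optimal ones are $V^*,Q^*$. We write $V^\pi(D)$ for the mean of $V^\pi$ under $D$. Telescoping the Bellman equation expresses the *regret* of $\pi$ as

$$
V^*(D)-V^\pi(D)=\mathbf E^\pi\sum_{t\ge0}\gamma^t\big[V^*(s_t)-Q^*(s_t,a_t)\big].\tag{1}
$$

Each bracket lies in $[0,H]$.

A *call* to the simulator either draws a state from $D$, or returns a reward and a next state for a chosen state-action pair. After its calls, the learner outputs a policy, which has no access to the simulator.

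Unless marked otherwise, $\|\cdot\|$ is the maximum norm and Lipschitz constants refer to it. Lebesgue measure is denoted by $\mu$. The constant $C$ may change from line to line, and is absolute unless we say otherwise.

### 2.1 Rollout estimates

One set of rollouts can evaluate many policies [12]. Generate $K$ trajectories of length $T$ from $D$, with independent uniformly random actions, and put

$$
\hat V(\pi)=\frac{|\mathcal A|^T}{K}\sum_{i=1}^K\mathbf 1\big\{a^{(i)}_t=\pi(s^{(i)}_t)\text{ for all }t<T\big\}\sum_{t<T}\gamma^tr^{(i)}_t .
$$

The mean of $\hat V(\pi)$ is the expected $T$-step return of $\pi$, which lies between $V^\pi(D)-\gamma^TH$ and $V^\pi(D)$. Hoeffding's inequality gives

$$
\mathbf P\big(|\hat V(\pi)-\mathbf E\hat V(\pi)|>x\big)\le2\exp\!\big(-2Kx^2H^{-2}|\mathcal A|^{-2T}\big).\tag{2}
$$

## 3 Related work

Guarantees for smooth MDPs are usually stated in terms of covering numbers of the state space [6, 11, 19]. Exponential dependence on $d$ is necessary when values must be approximated at every state [5, 19]. Those lower bounds do not settle the cost of making the regret (1) small. Rust [18] avoids the exponential by randomisation, but needs a known and regular transition density. Bray [4] shows that his conditions are very restrictive in high dimension.

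Local planning has a cost independent of $d$ [13]. For Lipschitz rewards and non-expanding transitions in the maximum norm, Belomestny [2] shows that the logarithm of the cost of estimating one optimal value has order $\min\{d,H\}\log(H/\epsilon)$. A local planner must call the simulator again at each state it meets, so it does not produce a policy in our sense.

Analyses of policy search [12, 17] and classification-based policy iteration [8, 16] begin with a given policy class. Their guarantees depend on how well that class approximates good policies, and those for policy iteration also involve concentrability coefficients. We take our estimator from [12], and the description of a simulator as a function of uniform random numbers from [17], although our learner never sees those numbers. Our task is to prove that a small, adequate class exists.

The closest mathematical antecedent is due to Austin [1]. He observed that Lipschitz functions for the maximum norm have small total influence. In analogy with Friedgut's theorem [9], he deduced that under Lebesgue measure they are close to functions of boundedly many coordinates. We use his observation, together with a theorem of Kelman, Kindler, Lifshitz, Minzer and Safra [14]. Counting functions through their large Fourier coefficients is standard; see [7]. Bizeul and Klartag [3] study the learning of Euclidean Lipschitz functions under log-concave measures.

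The state distributions of an MDP are unknown, depend on the policy, and may be singular, so these results do not apply to them. The distinction matters: Section 5.6 shows that the Euclidean version of our theorem is false. To our knowledge, no bound subexponential in $d$ was previously known for the problem considered here.

## 4 An algorithm to reduce sampling cost

We cover the set of possible simulators instead of the set of states. Two simulators are regarded as close if their random numbers can be coupled so that, with high probability, every short action sequence produces nearby states with nearby optimal action values. An optimal policy for one is then nearly optimal for the other.

We will divide all admissible simulators into finitely many *types*, so that simulators of one type are close. Keeping one optimal policy per type gives a class $\Pi$ that is fixed before any sampling takes place. Rollouts are used only to select a member of this class.

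> **Algorithm 1: COVER**
>
> **Input:** the class $\Pi$ of Section 5.3, a number of rollouts $K$, a horizon $T$.
>
> 1. Generate $K$ rollouts of length $T$ from $D$, with uniformly random actions.
> 2. Compute $\hat V(\pi)$ for each $\pi\in\Pi$.
> 3. Return a policy that maximises $\hat V$.

By (2), the sampling cost is proportional to $\log|\Pi|$. The difficulty in bounding this quantity is that two states are close only if all $d$ of their coordinates are close. Each coordinate must therefore be approximated outside an event of probability less than $1/d$. We need an approximation bound whose cost grows slowly as this probability decreases.

## 5 Complexity of sampling-based policy learning

### 5.1 Sufficient conditions

**Assumption 1 (State space).** $\mathcal S=[0,1]^d$.

**Assumption 2 (Lipschitz rewards).** $|R(s,a)-R(s',a)|\le\|s-s'\|$ for all $s,s',a$.

**Assumption 3 (Lipschitz simulator).** For some finite $m$, the states are generated by

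$$
s_0=F_0(w_0),\qquad s_{t+1}=F(s_t,a_t,w_{t+1}),
$$

where the $w_t$ are independent and uniform on $[0,1]^m$. For given $\Lambda,\sigma\ge1$, the map $F_0$ is $\sigma$-Lipschitz and

$$
\|F(s,a,w)-F(s',a,w')\|\le\Lambda\|s-s'\|+\sigma\|w-w'\|.
$$

The learner knows $\Lambda$ and $\sigma$. It does not know $R,F_0,F$ or $m$, and it does not observe the $w_t$.

For example, $D$ may be uniform, and the next state may be a smooth function of the current one plus uniform noise, clipped to the cube. Then $\Lambda$ bounds the absolute row sums of the Jacobian, and each coordinate may depend on all the others. Deterministic dynamics are included. Gaussian noise is treated in Remark 5.1.

Define

$$
\omega(x)=\sum_{j\ge0}\gamma^j\min\{1,\Lambda^jx\},\qquad
\Omega(x)=\sum_{j\ge0}(j+1)^2\gamma^j\min\{1,\Lambda^jx\}.
$$

Both are continuous, nondecreasing and concave, and vanish at zero. In particular, $\omega(bx)\le b\,\omega(x)$ for $b\ge1$.

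**Lemma 5.1.** $|Q^*(s,a)-Q^*(s',a)|\le\omega(\|s-s'\|)$.

*Proof.* Suppose that $V$ has modulus of continuity $\omega$. Using the same noise at both states shows that $R(s,a)+\gamma\mathbf EV(F(s,a,w))$ has modulus $\min\{1,x\}+\gamma\omega(\Lambda x)=\omega(x)$. Maximising over actions preserves this modulus. Apply this to value iteration started at zero, and pass to the limit. ∎

The relevant smoothness exponent is

$$
\alpha=\begin{cases}1,&\gamma\Lambda\le1,\\ \log(1/\gamma)/\log\Lambda,&\gamma\Lambda>1.\end{cases}
$$

For $x\le1/2$, and with constants depending on $\gamma$ and $\Lambda$,

$$
\Omega(x)=O(x)\ \text{ if }\gamma\Lambda<1,\qquad \Omega(x)=O\big(x^\alpha\log^3(1/x)\big)\ \text{ otherwise.}\tag{3}
$$

The first bound is immediate. For the second, split the sum at $j_0=\lceil\log(1/x)/\log\Lambda\rceil$. We have $\gamma^{j_0}\le x^\alpha$, and $(\gamma\Lambda)^jx\le\Lambda x^\alpha$ for $j\le j_0$.

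**Definition 5.1 (Minimax cost).** $N(d,\epsilon)$ is the least $N$ for which some algorithm making at most $N$ calls has expected regret at most $\epsilon$ on every MDP satisfying Assumptions 1–3.

### 5.2 Error bounds for Lipschitz functions

The binary digits of the coordinates of a uniform point of $[0,1]^m$ are independent fair bits. For a finite set $S$ of digit positions, let $\chi_S$ be $-1$ raised to the sum of those digits, and let $\hat h(S)=\int h\chi_S\,d\mu$. The $\chi_S$ are orthonormal, and $\chi_S\chi_{S'}=\chi_{S\triangle S'}$. Call $S$ *$k$-simple* if it has at most $2k$ elements, each among the first $k$ digits of its coordinate.

Let $g$ be a $\{0,1\}$-valued function of finitely many fair bits. Its total influence $I(g)$ is the sum, over the bits, of the probability that flipping that bit changes $g$. It satisfies $\sum_S|S|\hat g(S)^2=I(g)/4$. We use the following case of [14, Theorem 1.2].

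**Lemma 5.2 (Kelman, Kindler, Lifshitz, Minzer and Safra).** There is an absolute constant $C_0\ge1$ such that, if $k\ge2$ and $g$ is a nonconstant $\{0,1\}$-valued function with $I(g)\le k\operatorname{Var}(g)$, then

$$
\sum_{S:\ |\hat g(S)|\le k^{-C_0k}}\hat g(S)^2\le\frac{\operatorname{Var}(g)}{200}.
$$

The next lemma shows that a Lipschitz function cannot be large, even on a rare event, without this being visible in a simple coefficient. The probability of the event enters $k$ only through its logarithm.

**Lemma 5.3.** Let $h:[0,1]^m\to[-1,1]$ be $L$-Lipschitz, with $L\ge1$. Suppose that $\mu\{h=1\}\ge\eta$, where $0<\eta\le1/2$. Put $p=\lceil\log_2(1/\eta)\rceil$ and $k=\lceil800pL\rceil$. Then some $k$-simple $S$ satisfies

$$
|\hat h(S)|\ge\tfrac16k^{-2C_0k}.
$$

*Proof.* We find a set on which $h$ is positive and whose influence is small relative to its measure. We then test $h$ against the square of a sparse approximation to that set.

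*Choosing a level.* Let $\theta_i=1-i/(2p)$ for $0\le i\le p$. The measures $\mu\{h\ge\theta_i\}$ start at $2^{-p}$ or more and never exceed $1$. Hence there is an $i<p$ such that

$$
v_0:=\mu\{h\ge\theta_i\}>0,\qquad\mu\{h\ge\theta_{i+1}\}\le2v_0.
$$

Let $g_0=\min\{1,2p(h-\theta_{i+1})_+\}$ and $L'=2pL$. Then $g_0$ is $L'$-Lipschitz, so $\sum_l|\partial_lg_0|\le L'$ almost everywhere. Its gradient vanishes almost everywhere on $\{g_0=0\}$. Therefore

$$
\sum_l\int|\partial_lg_0|\,d\mu\le2L'v_0 .
$$

Flipping digit $j$ of coordinate $l$ moves a point within a dyadic interval of length $2^{1-j}$. The change in $g_0$ is at most the integral of $|\partial_lg_0|$ along that interval, so its mean absolute value is at most $2^{1-j}\int|\partial_lg_0|\,d\mu$. Summed over all digits, the mean absolute changes are at most $4L'v_0$.

*Passing to a set.* Let $\bar g$ be the average of $g_0$ over dyadic cubes of side $2^{-k}$. It depends on the first $k$ digits of each coordinate. Flipping one of these digits permutes the cubes, so the last bound also holds for $\bar g$. Consequently

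$$
\int_0^1I(\mathbf 1\{\bar g>t\})\,dt\le4L'v_0 .
$$

Choose $t\in(0,1/2)$ such that $g=\mathbf 1\{\bar g>t\}$ has $I(g)\le8L'v_0$, and put $v=\int g\,d\mu$.

Since $L'2^{-k}\le1/4$, we have $g=1$ wherever $g_0=1$. Thus $v\ge v_0$ and $I(g)\le8L'v$. A cube on which $g=1$ contains a point where $h>1/2$, so

$$
h\ge1/4\quad\text{on }\{g=1\}.\tag{4}
$$

If $v\ge9/10$, then (4) gives $\hat h(\emptyset)\ge1/8$, which suffices. Otherwise $\operatorname{Var}(g)\ge v/10$, and hence $I(g)\le k\operatorname{Var}(g)$.

*Testing against a square.* Put $\xi=k^{-C_0k}$, and let

$$
P=\sum_{|S|\le k,\ |\hat g(S)|>\xi}\hat g(S)\chi_S .
$$

The coefficients with $|S|>k$ have squared sum at most $I(g)/(4k)\le v/200$. Together with Lemma 5.2, this gives $\int(g-P)^2d\mu\le v/100$. By (4), the bound $h\ge-1$ and the triangle inequality in $L^2$,

$$
\int hP^2d\mu\ \ge\ \frac14\int_{g=1}P^2d\mu-\int_{g=0}P^2d\mu\ \ge\ \frac14\Big(\frac9{10}\Big)^2v-\frac v{100}\ \ge\ \frac v6 .
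$$

On the other hand, $\sum_S|\hat P(S)|\le v/\xi$ by Parseval's identity, so

$$
\int hP^2d\mu=\sum_{S,S'}\hat P(S)\hat P(S')\hat h(S\triangle S')\le\frac{v^2}{\xi^2}\max_{S\ k\text{-simple}}|\hat h(S)| .
$$

As $v\le1$, the maximum is at least $\xi^2/6$. ∎

### 5.3 Covering the simulators

A *$J$-system* is a list of $J$ closed subsets $E_1,\dots,E_J$ of a unit cube of any finite dimension. The distance to an empty set is taken to be infinite.

**Lemma 5.4.** Let $\lambda,\eta\in(0,1/2]$ and $\kappa_0=\lambda^{-1}\log(2J/\eta)$. The $J$-systems can be divided into at most $\exp(\kappa_0^{C\kappa_0})$ types with the following property. If $(E_j)$ and $(E_j')$ have the same type, then uniform points $u,u'$ of their cubes can be coupled so that, with probability at least $1-\eta$, for all $j$,

$$
u\in E_j\Rightarrow\operatorname{dist}(u',E'_j)<\lambda,\qquad u'\in E'_j\Rightarrow\operatorname{dist}(u,E_j)<\lambda.\tag{5}
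$$

*Proof.* Let $\psi_j(u)=(1-\operatorname{dist}(u,E_j)/\lambda)_+$. Take $k$ from Lemma 5.3, with Lipschitz constant $2/\lambda$ and probability $\eta/(2J)$. Then $k\le C\kappa_0$. Put $\zeta=k^{-2C_0k}/12$.

For each $j$ and each $k$-simple $S$, round $\hat\psi_j(S)$ towards zero to a multiple of $\zeta$. Record the triple $(j,S,\text{rounded value})$ whenever that value is nonzero. By Bessel's inequality there are at most $M=\lceil J\zeta^{-2}\rceil$ triples. They involve at most $2kM$ coordinates. Permute the coordinates so that these come first, and define the type to be the resulting set of triples.

Each triple has at most $J(2k^2M+1)^{2k}(2/\zeta)$ possible values. Since $J\le e^{\kappa_0}$, the logarithm of the number of types is at most $\kappa_0^{C\kappa_0}$.

Now take two systems of the same type. Apply their permutations, and add unused coordinates so that they lie in the same cube. Coefficients involving an unused coordinate vanish. The function $h_j=\psi_j-\psi'_j$ takes values in $[-1,1]$ and is $(2/\lambda)$-Lipschitz. All its $k$-simple coefficients have absolute value less than $2\zeta$. Lemma 5.3, applied to $h_j$ and $-h_j$, gives $\mu\{|h_j|=1\}\le\eta/J$.

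Obtain $u$ and $u'$ from a single uniform point of the common cube, by undoing the padding and the permutations. A failure of (5) for index $j$ forces $|h_j|=1$ at that point. A union bound finishes the proof. ∎

We now construct $\Pi$. Given $\epsilon\in(0,1]$, choose $\rho,\eta,T,\kappa$ by

$$
\Omega(\rho)=\frac\epsilon{32},\qquad\eta=\frac{\epsilon}{8H^2},\qquad T=\Big\lceil\frac{\log(1/\eta)}{\log(1/\gamma)}\Big\rceil,\qquad\kappa=\frac\sigma\rho\log\frac{d|\mathcal A|^TH}{\rho}.\tag{6}
$$

Note that $\rho\le\epsilon/32$. Put $\lambda=\rho/\sigma$ and $\rho_t=(t+1)\Lambda^t\rho$.

Consider an MDP satisfying the assumptions, and collect its noise into $u=(w_0,\dots,w_{T-1})$. For $t<T$ and $\mathbf a\in\mathcal A^t$, let $\Phi_{\mathbf a}(u)$ be the state reached by the action sequence $\mathbf a$. By induction, $\Phi_{\mathbf a}$ is $\sigma(t+1)\Lambda^t$-Lipschitz. Moving $u$ by at most $\lambda$ therefore moves $\Phi_{\mathbf a}(u)$ by at most $\rho_t$. By Lemma 5.1, it changes $Q^*(\Phi_{\mathbf a}(u),a)$ by at most $\omega(\rho_t)$.

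Associate with the MDP the system of sets

$$
\{u:\Phi_{\mathbf a}(u)_i\ge l\rho\},\qquad\{u:Q^*(\Phi_{\mathbf a}(u),a)\ge l\rho\},
$$

for all sequences $\mathbf a$ of length less than $T$, coordinates $i\le d$, actions $a$, and integers $0\le l\le H/\rho$. Their number satisfies $J\le|\mathcal A|^T(d+|\mathcal A|)\,2H/\rho$, so Lemma 5.4 applies with $\kappa_0\le C\kappa$.

From each type that occurs, choose one MDP. Put into $\Pi$ the policy that is greedy for its optimal action values, with ties broken in a fixed order.

To see that $\Pi$ is adequate, take any admissible MDP, with maps $\Phi_{\mathbf a}$ and optimal action values $Q^*$. Let $\Phi'_{\mathbf a}$, $Q'$ and $\pi'\in\Pi$ belong to the representative of its type. Couple $u$ and $u'$ as in Lemma 5.4.

Let $f,f'$ be corresponding functions among those that define the two systems, and suppose that each changes by at most $b$ over distance $\lambda$. On the event (5), the level $l=\lfloor f(u)/\rho\rfloor$ gives $f'(u')\ge f(u)-\rho-b$. By symmetry, $|f(u)-f'(u')|\le\rho+b$. Since $\rho\le\rho_t$ and $\rho\le\omega(\rho_t)$, it follows that

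$$
\|\Phi_{\mathbf a}(u)-\Phi'_{\mathbf a}(u')\|\le2\rho_t,\qquad|Q^*(\Phi_{\mathbf a}(u),a)-Q'(\Phi'_{\mathbf a}(u'),a)|\le2\omega(\rho_t).
$$

Lemma 5.1 holds for $Q'$ on the whole state space, so we may move its argument from $\Phi'_{\mathbf a}(u')$ to $\Phi_{\mathbf a}(u)$. This yields

$$
|Q^*(\Phi_{\mathbf a}(u),a)-Q'(\Phi_{\mathbf a}(u),a)|\le4\omega(\rho_t).\tag{7}
$$

Inequality (7) involves only $u$. With probability at least $1-\eta$, it holds for all $t<T$, $\mathbf a\in\mathcal A^t$ and $a\in\mathcal A$ at once. It therefore holds along the trajectory of $\pi'$, even though the actions of $\pi'$ depend on the noise. This is why no concentrability coefficient is needed.

As $\pi'$ is greedy for $Q'$, on this event the bracket at time $t<T$ in (1) is at most $8\omega(\rho_t)$. Moreover,

$$
\sum_{t\ge0}\gamma^t\omega(\rho_t)\le\sum_{t\ge0}(t+1)\sum_{j\ge t}\gamma^j\min\{1,\Lambda^j\rho\}\le\Omega(\rho).
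$$

The regret of $\pi'$ is thus at most $8\Omega(\rho)+\eta H^2+\gamma^TH^2\le\epsilon/2$. We have proved the following.

**Proposition 5.1.** There is a finite policy class $\Pi$, depending only on $d,\mathcal A,\gamma,\Lambda,\sigma$ and $\epsilon$, with $\log|\Pi|\le\kappa^{C\kappa}$, that contains a policy of regret at most $\epsilon/2$ for every MDP satisfying Assumptions 1–3.

### 5.4 The COVER algorithm

Run Algorithm 1 with this class, the horizon in (6), and

$$
K=\big\lceil32H^2|\mathcal A|^{2T}\epsilon^{-2}\log(2|\Pi|/\delta)\big\rceil .
$$

By (2), with probability at least $1-\delta$ every estimate is within $\epsilon/8$ of its mean. Truncation lowers each value by at most $\epsilon/8$. The returned policy is then within $3\epsilon/8$ of the best member of $\Pi$. The algorithm makes $K(T+1)$ calls, and each of $T+1$, $|\mathcal A|^T$ and $H/\epsilon$ is at most $e^\kappa$. This proves the upper bound.

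**Proposition 5.2.** Under Assumptions 1–3, COVER has regret at most $\epsilon$ with probability at least $1-\delta$, using at most $\kappa^{C\kappa}\log(2/\delta)$ calls. Here $\kappa$ is given by (6) and $C$ is absolute.

**Remark 5.1 (Gaussian noise).** Suppose instead that the $w_t$ are standard normal vectors of known dimension $m$, and that the Lipschitz conditions hold on $\mathbb R^m$.

If $Y$ is the minimum of $n$ uniform variables, then $-n\log(1-Y)$ is standard exponential. Capping $Y$ at $1/2$ makes this a $2n$-Lipschitz function of the uniforms, and changes it with probability $2^{-n}$. The difference of two independent exponentials is Laplace. The increasing map from the Laplace law to the normal law has derivative at most $\sqrt{\pi/2}$. Hence a normal variable agrees, except with probability $2^{1-n}$, with a $6n$-Lipschitz function of uniforms.

For $n=\lceil\log_2(32mTH/\epsilon)\rceil$, this substitution changes every policy's value by less than $\epsilon/4$. COVER, with $6n\sigma$ in place of $\sigma$, therefore has regret at most $2\epsilon$ on the Gaussian simulator with probability at least $1-\delta$. With the other parameters fixed and $m$ polynomial in $d$, its cost is quasi-polynomial in $d$.

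**Remark 5.2 (One improvement step).** The argument also applies to the improvement step studied in [6], with regret averaged over states and with no assumption on the transitions. Suppose that $Q^\pi$ has modulus $Lx^\theta$, with $L\ge1$ and $0<\theta\le1$. Suppose that states are drawn from an unknown $\sigma$-Lipschitz image $\nu$ of a uniform measure.

Repeat Section 5.3 with this modulus, only the empty action sequence, $L\rho^\theta=\epsilon/32$ and $\eta=\epsilon/(4H)$. By (7), the resulting class contains a policy $\pi'$ with

$$
\int\big[\max_aQ^\pi(s,a)-Q^\pi(s,\pi'(s))\big]\,d\nu(s)\le\epsilon/2 .
$$

Draw states from $\nu$, take one rollout of length $T$ per action at each, and select the classifier with the best average return. By Hoeffding's inequality, its loss is at most $\epsilon$ with probability at least $1-\delta$ after $\kappa^{C\kappa}\log(2/\delta)$ rollouts, where now $\kappa=(\sigma/\rho)\log(d|\mathcal A|H/\rho)$.

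### 5.5 A lower bound for every algorithm

We construct MDPs in which the best action is written in the state, but can be read only with the help of a large unknown table. Translate the state and noise cubes to be centred at zero. Take $\mathcal A=\{-1,1\}$; any further actions can be copies of these. Write $[v]_b=\max\{-b,\min\{v,b\}\}$.

For $x\in[-\frac12,\frac12]^k$, let $c(x)\in\{-1,1\}^k$ be its sign pattern, and let $b(x)=\min_l|x_l|$. Given a table $\tau:\{-1,1\}^k\to\{-1,1\}$, define

$$
e(x,v)=\tau(c(x))\,[v]_{b(x)} .
$$

This function is 1-Lipschitz in $(x,v)$. Within one sign pattern it is, up to sign, the median of three 1-Lipschitz functions. If $x$ and $x'$ have different signs in coordinate $l$, then $|e(x,v)|+|e(x',v')|\le|x_l-x_l'|$.

A state consists of $n$ blocks $x^1,\dots,x^n$ of $k$ coordinates each, coordinates $y_1,\dots,y_n$, and coordinates $z_1,\dots,z_\ell$. Any remaining coordinates are sent to zero by the dynamics. Put

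$$
f(x,y)=\tfrac12\Big(\max_ie(x^i,y_i)+\min_ie(x^i,y_i)\Big).
$$

The initial state is uniform and the reward is $\frac12+z_\ell$. A transition draws uniform noise $(x',v)$ and moves to $(x',y',z')$, where

$$
y_i'=e(x'^i,v),\qquad z_1'=a\,f(x,y),\qquad z'_{j+1}=[\Lambda z_j]_{1/2}.
$$

Assumptions 1–3 hold for every table, with $\sigma=1$.

An action affects only the reward $\ell$ steps later. The best action is therefore the sign of $f$, and the other action loses

$$
W=2\gamma^\ell\min\{\tfrac12,\Lambda^{\ell-1}|f|\}.
$$

Let $(x,v)$ be the noise that produces $s_1$. At that state, $e(x^i,y_i)=[v]_{b(x^i)}$. Hence $f$ has the sign of $v$ almost surely, $W$ depends only on $(x,|v|)$, and

$$
|f|\ge\tfrac12\min\{|v|,\max_ib(x^i)\}.\tag{8}
$$

**Lemma 5.5.** Draw $\tau$ uniformly, run any algorithm that makes at most $N\ge1$ calls, and then run its policy. There is an event $B$ with $\mathbf P(B)\le3n^2N2^{-k}$ such that the expected regret is at least $\frac\gamma2\mathbf E[W\mathbf 1_{B^c}]$, where $W$ is evaluated at $s_1$.

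*Proof.* A call consults $\tau$ only at the $n$ sign patterns of the queried state and the $n$ patterns of the next state. Reveal these entries after each call. Also reveal the $n$ entries belonging to the initial state $s_0$ of the final run. At most $3nN$ entries are revealed. Conditionally on everything observed so far, the others are independent uniform signs.

Let $B$ be the event that some block of $s_1$ has a revealed pattern. Each pattern is uniform, so a union bound gives the stated probability.

Outside $B$, change the sign of $v$ and of every unrevealed entry. This preserves their joint law, the learner's policy, $s_1$ and $W$, while reversing the best action at $s_1$. Therefore

$$
\mathbf E\big[W\mathbf 1_{B^c}\mathbf 1\{a_1\ne\operatorname{sign}v\}\big]=\tfrac12\mathbf E[W\mathbf 1_{B^c}].
$$

The term $t=1$ of (1) gives the claim. ∎

For $\rho\le1/4$, take $k=\lfloor\log n/(4\rho)\rfloor$. Each block satisfies $b(x^i)\ge\rho$ with probability $(1-2\rho)^k\ge e^{-4\rho k}\ge1/n$. So with probability at least $\frac12(1-e^{-1})>0.3$, we have both $|v|\ge\rho$ and $\max_ib(x^i)\ge\rho$.

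If $N\le2^k/(30n^2)$, then $\mathbf P(B)\le0.1$. By (8) and Lemma 5.5, the expected regret is at least

$$
\tfrac1{10}\gamma^{\ell+1}\min\{1,\Lambda^{\ell-1}\rho\}.
$$

Take $\ell=1$ if $\gamma\Lambda\le1$, and $\ell=1+\lceil\log(1/\rho)/\log\Lambda\rceil$ otherwise. In both cases this bound is at least $\gamma^3\rho^\alpha/10$. With $\rho=(20\epsilon/\gamma^3)^{1/\alpha}$, some fixed table therefore gives expected regret at least $2\epsilon$.

Finally, let $n=\lfloor\sqrt d\rfloor$. If $d\ge\epsilon^{-3/\alpha}$, then $1/\rho\le d^{1/3}$. The construction uses $n(k+1)+\ell=O(d^{5/6}\log d)$ coordinates, which is at most $d$ when $\epsilon$ is small. Thus $N(d,\epsilon)>2^k/(30d)$, where $k$ has order $\epsilon^{-1/\alpha}\log d$.

For the opposite direction, apply Proposition 5.2 with accuracy $\epsilon/2$ and $\delta=\epsilon/(2H)$, and estimate the resolution in (6) by (3). Since $T=O(\log(1/\epsilon))$, the logarithm in $\kappa$ is $O(\log d)$. The two bounds give our main result.

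**Theorem 5.1.** Fix $\gamma\in(0,1)$, $\Lambda,\sigma\ge1$ and $|\mathcal A|\ge2$. There are $c,C,\epsilon_0>0$, depending only on these parameters, such that the following holds. Let $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-3/\alpha}$, and put $X=\epsilon^{-1/\alpha}\log d$. Then

$$
cX\ \le\ \log N(d,\epsilon)\ \le\ \begin{cases}CX\log X,&\gamma\Lambda<1,\\[2pt] CX\log X\,\log^{3/\alpha}(1/\epsilon),&\gamma\Lambda\ge1.\end{cases}
$$

In particular, $N(d,\epsilon)=d^{O(\log\log d)}$ for every fixed accuracy and every fixed $\Lambda$.

### 5.6 Necessity of the conditions

Lemma 5.5 used little about the construction. A call must read at most $2n$ entries of the table, each new sign pattern must be uniform, and $y_i'$ must be the table entry of block $i$ times a known function that is odd in the symmetric variable $v$. The best action at $s_1$ must be the sign of $v$, with a loss determined by $(x,|v|)$. We apply the lemma to two variants with these properties, both with $\ell=1$.

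First, take $n=1$ and $k=d-2$, and round each noise coordinate to $\pm\frac12$ before using it. The simulator is still 1-Lipschitz in the state. Now $W=\gamma$ at $s_1$, so the expected regret is at least $\gamma^2/4$ whenever $N\le2^k/6$.

Second, keep the uniform noise, and take $k=\lfloor(d/2)^{1/3}\rfloor\ge4$ and $n=k^2$. Define $g_i(x)=e(x^i,1/k)$. The vector $g(x)$ has Euclidean length at most $1$, and $g$ is 1-Lipschitz for the Euclidean norms. Replace the definitions of $y'$ and $f$ by

$$
y'=v\,g(x'),\qquad f(x,y)=\tfrac12\sum_ig_i(x)\,[y_i]_{1/k}.
$$

Assumptions 2 and 3 then hold in the Euclidean norm, with $\Lambda=1$ and $\sigma=2$. At $s_1$ we have $f=v\|g(x)\|_2^2/2$ and $W=2\gamma|f|$. Also $|f|\le1/4$, and

$$
\mathbf E|f|\ge\tfrac18(1-2/k)^k\ge\tfrac1{128}.
$$

If $N\le2^k/(192k^4)$, then $\mathbf P(B)\le1/64$, and the expected regret is at least $\gamma^2/256$. These two calculations prove the following.

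**Proposition 5.3.** Fix $\epsilon<\gamma^2/256$, $\Lambda=1$ and $\sigma=2$. There is an absolute $c>0$ such that, for all large $d$:

1. If Assumption 3 requires Lipschitz continuity only in the state, the minimax cost is at least $2^{cd}$.
2. If Assumptions 2 and 3 are stated in the Euclidean norm, the minimax cost is at least $2^{cd^{1/3}}$.

## 6 Discussion

For simulators that are Lipschitz in the maximum norm, the number of rollouts needed to learn a policy is almost polynomial in the dimension. This holds even when the visited states have exponentially large covering numbers. Continuity in the state alone does not give this conclusion. The simulator must also depend smoothly on its random numbers, although the learner never observes them.

Three questions remain. The first is the gap in Theorem 5.1. The factor $\log X$ comes entirely from Lemma 5.2. The Fourier entropy–influence conjecture of Friedgut and Kalai [10] would replace $k^{-C_0k}$ there by $e^{-C_0k}$. Our proofs would then give exactly $N(d,\epsilon)=d^{\Theta(1/\epsilon)}$ when $\gamma\Lambda<1$. We have not proved this unconditionally.

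The second is computation. The class $\Pi$ is obtained by choosing representatives, and COVER searches it exhaustively. We do not know whether a classifier that is practical to train and evaluate can attain a similar sample complexity.

The third is the horizon. Proposition 5.2 is explicit in $\gamma$, but its exponent grows with $H$, and Theorem 5.1 treats $\gamma$ as fixed. The results of [2] suggest that some exponential dependence on $H$ is unavoidable. The joint dependence on dimension, accuracy and horizon is open.
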